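# Exact Merging of Knapsack Constraints with Minimal Covers of Small Excess

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vitor and Easton compute the exact merged knapsack cover inequality in $O(bn+n\log n)$ time, where $n$ is the number of variables and $b$ is the capacity. This paper replaces the capacity by the excess $\lambda$ of the minimal cover $C$, which can be exponentially smaller than every weight. Let $c_1$ be the largest cover weight. Assume that every merged weight exceeds $c_1-\lambda$, and that the merged variables avoid $C$ or overlap it only in its one or two heaviest items. Then the exact inequality can be computed deterministically in $\tilde O(n+\lambda|C|)$ time. If also $\lambda\le(1-\varepsilon)c_1$ for a fixed $\varepsilon>0$, the time is $\tilde O(n+\lambda H)$, where $H<|C|$ is the largest individual lifting coefficient of a merged weight. The latter bound improves on those given by the recent near-linear subset sum algorithms. Under the Strong Exponential Time Hypothesis, the exponent of $\lambda$ is optimal.

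**Keywords:** integer programming; cover inequalities; inequality merging; simultaneous lifting; subset sum

**AMS Subject Classification:** 90C10; 90C27; 90C39; 90C57

## 1. Introduction

Many cutting planes for binary integer programs come from a single knapsack constraint. Formally, let $N=\{1,\dots,n\}$ and $P_{KP}=\{x\in\{0,1\}^n:\sum_{j\in N}a_jx_j\le b\}$, where the data are positive integers and $a_j\le b$. For any vector $w$ and set $S$, write $w(S)=\sum_{j\in S}w_j$. A set $C\subseteq N$ is a *minimal cover* if $a(C)>b$ and every proper subset of $C$ has weight at most $b$. Denote its weights by $c_1\ge\dots\ge c_{|C|}$ and its *excess* by $\lambda=a(C)-b$. Minimality gives $1\le\lambda\le c_{|C|}$.

Lifting strengthens the cover inequality $\sum_{j\in C}x_j\le|C|-1$. Sequential lifting takes polynomial time [1], and superadditive functions lift all variables at once [2–4]. Exact simultaneous lifting is harder, since testing a given lifting for validity is co-NP-complete [5].

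Building on inequality merging [6], Vitor and Easton [7] introduced the *merged knapsack cover inequality*
$$\sum_{j\in C\setminus M}x_j+\alpha\sum_{j\in M}a_jx_j\le|C|-1, \tag{1}$$
where $M\subseteq N$ is a nonempty set of merging indices. Let $\alpha^*$ be the largest $\alpha$ for which (1) is valid. Their Theorem 2.3 shows that a dynamic program, EMKCA, finds $\alpha^*$. Its running time is $O(bn+n\log n)$.

EMKCA solves up to $|C|-1$ subset sum problems, so recent algorithms can accelerate it. Throughout, $\tilde O$ hides factors polylogarithmic in $n$ and $b$, and $a_{\max}=\max_{j\in M}a_j$. Chan's derandomization [8] of Bringmann's algorithm [9] gives $\tilde O(n+b)$. The single-target algorithms of Chen, Mao and Zhang [10] and of Jin and Mao [11] give $\tilde O(|C|(n+a_{\max}^{1+o(1)}))$. These are the best earlier bounds known to the author, and both grow polynomially with the weights.

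This paper gives bounds that depend on the weights only through $\lambda$ and logarithmic factors. It uses the following assumption.

> **(A)** $M\cap C$ is empty or consists of the one or two heaviest items of $C$, and $a_j>c_1-\lambda$ for all $j\in M$.

When $M\cap C=\emptyset$, assumption (A) says only that $\alpha^*>0$, which [7] also requires. Let $H$ be the least $h\ge1$ with $a_{\max}\le c_1+\dots+c_{h+1}-\lambda$. It is the coefficient that an item of weight $a_{\max}$ receives when lifted alone into the cover inequality.

Under (A), Theorem 2.5 computes $\alpha^*$ in $\tilde O(n+\lambda|C|)$ time. If $\lambda\le(1-\varepsilon)c_1$ for a fixed $\varepsilon>0$, it needs only $\tilde O(n+\lambda H)$ time. This condition holds, for example, whenever $c_{|C|}\le(1-\varepsilon)c_1$. It implies $\lambda H\le\min\{b,a_{\max}/\varepsilon\}$, so the second bound is never worse than either earlier bound. If in addition $a_{\max}\le c_1$, then $H=1$ and the time is $\tilde O(n+\lambda)$. When $\lambda$ is arbitrarily close to $c_1$, the theorem only matches the bound obtained from [8].

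Several ingredients are borrowed. The lifting function, and the intervals of length at most $\lambda$ on which lifting is ambiguous, come from Balas and Zemel [12] and Gu, Nemhauser and Savelsbergh [2]. Bounding changes to a greedy solution by reduced costs is the core idea of [13], and using congruences in such an argument goes back to Gomory [14]. Lemma 2.6 adapts a sign-splitting device that also appears in [10, 11].

Section 2 develops the algorithms, Section 3 gives lower bounds, and Section 4 lists open questions.

## 2. Merging Knapsack Constraints with Covers of Small Excess

Assumption (A) holds throughout this section.

### 2.1. *Levels and Critical Sets*

Let $m=|C|-1$. Define thresholds $T_i=c_1+\dots+c_{i+1}-\lambda$ for $-1\le i\le m$, and increments $d_i=T_i-T_{i-1}$. Then
$$T_{-1}=-\lambda,\quad T_0=c_1-\lambda\ge0,\quad T_m=b,\quad c_1=d_0\ge d_1\ge\dots\ge d_m>0. \tag{2}$$
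The sequence $T$ is increasing and concave, so
$$T_i+T_j\ge T_0+T_l\qquad(0\le i,j,l\le m,\ l\le i+j). \tag{3}$$

A set $P\subseteq M$ is *feasible* if $a(P)\le b$. Its *level* $f(P)$ is the least $i\ge0$ with $a(P)\le T_i$. Nonempty feasible sets have positive level, and their *offset* is $o(P)=a(P)-T_{f(P)-1}>0$. Put $h_j=f(\{j\})$, so that $H=\max_{j\in M}h_j$.

It is convenient to allow any nonzero donor vector $\pi\in\mathbb Q^M_+$ in place of $a$.

**Lemma 2.1.** *The inequality $\sum_{j\in C\setminus M}x_j+\alpha\sum_{j\in M}\pi_jx_j\le m$ is valid if, and only if, $\alpha\,\pi(P)\le f(P)$ for every nonempty feasible $P\subseteq M$.*

*Proof.* The $m-i$ lightest items of $C$ weigh $b-T_i$, and by (A) they avoid $M$ when $i\ge1$. Since $a(P)>T_0$, exactly $m-f(P)$ items of $C\setminus M$ can be packed with $P$. Points that select no merged item satisfy the cover inequality. □

Thus the largest valid coefficient is $1/\beta$, where $\beta=\max_P\pi(P)/f(P)$. Fix a maximizer $S$ with the fewest items, call it the *critical set*, and put $k=f(S)$.

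**Lemma 2.2.** *For every partition of $S$ into nonempty sets $A$ and $B$, one has $f(A)+f(B)=k+1$ and*
$$o(A)+o(B)+\Delta\le d_k-T_0\le\lambda,$$
*where $\Delta=T_{f(A)-1}+T_{f(B)-1}-T_0-T_{k-1}\ge0$. In particular, $d_k>T_0$, $o(A)\le\lambda$, and $a(A)<T_{f(A)}-T_0$.*

*Proof.* By the choice of $S$, $\pi(A)<\beta f(A)$ and $\pi(B)<\beta f(B)$. Hence $f(A)+f(B)\ge k+1$. If the sum were at least $k+2$, then (3) would give $a(S)>T_{f(A)-1}+T_{f(B)-1}\ge T_k$, which is false.

Now (3) gives $\Delta\ge0$, and
$$T_k\ge a(S)=T_0+T_{k-1}+\Delta+o(A)+o(B).$$
This is the displayed inequality. The final assertion follows from $o(A)<d_k-T_0\le d_{f(A)}-T_0$. □

**Lemma 2.3.** *Let $\pi=a$. If $P\subseteq M$, $1\le i\le k$ and $a(P)\le T_i$, then $T_i-a(P)\ge T_0(1-i/k)$.*

*Proof.* Optimality and concavity give $a(P)\le\beta i\le(i/k)T_k\le T_i-(1-i/k)T_0$. □

Lemma 2.2 already yields a simple replacement for EMKCA.

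**Theorem 2.4.** *Under (A), for any nonzero $\pi\in\mathbb Q_+^M$, the largest valid coefficient in Lemma 2.1 can be found with $O(n\lambda|C|+n\log n)$ arithmetic operations.*

*Proof.* Keep a table indexed by $0$ and the at most $m\lambda$ integers in the intervals $(T_{i-1},T_{i-1}+\lambda]$, $1\le i\le m$. Each entry holds the largest value $\pi(P)$ found for a set $P$ of that weight. Initially only the empty set is present.

Process the items in turn. Extend every entry of the previous table by the current item. If the extension is feasible, record its ratio $\pi/f$, and update the table if its weight is an index. For each item, one merging scan finds the levels of all extensions.

By Lemma 2.2, the weight of every proper subset of $S$ is an index. Induction over the items of $S$ shows that the ratio $\beta$ is recorded. All recorded ratios belong to feasible sets, so $\beta$ is the largest. □

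**Example 2.1.** Let $C$ consist of four items of weight $10^9$, and let $b=4\cdot10^9-10$, so that $\lambda=10$. Merge five other items with weights
$$10^9-3,\quad 10^9-4,\quad 10^9-4,\quad 10^9-5,\quad 1.2\cdot10^9.$$
Only single items have level 1. The heaviest set of level 2 consists of the first three items, and sets of level 3 have ratio at most $b/3$. Hence $\alpha^*=2/(3\cdot10^9-11)$. The approximate algorithm of [7] returns $1/(2\cdot10^9-10)$, about a quarter less. EMKCA uses an array of about $4\cdot10^9$ entries, while the table above has 31.

### 2.2. *The Excess Merging Algorithm*

From now on $\pi=a$. Suppose that $\lambda\le(1-\varepsilon)c_1$, and set
$$\kappa=\lceil1/\varepsilon\rceil,\qquad Q=8\kappa,\qquad W=Q^3H,\qquad K=\min\{m,32QW\}.$$
Then $\lambda\le c_1\le\kappa T_0$. Constants in $O(\cdot)$ may depend on $\varepsilon$. Algorithm 1 builds a short list of subset weights that contains $a(S)$.

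**Algorithm 1: Excess Merging Algorithm**

> **(A) Initialization.** Sort $C$, compute all $T_i$ and $h_j$, and set $Z\leftarrow\{a_j:j\in M\}$.
>
> **(B) Low levels.** Add to $Z$ the list from Lemma 2.7.
>
> **(C) High levels.** Add to $Z$ the list from Lemma 2.8.
>
> **(D) Output.** Return the minimum of $\min\{i:z\le T_i\}/z$ over all $z\in Z$ with $0<z\le b$.

**Theorem 2.5.** *Let $C$ be a minimal cover with excess $\lambda$, and let $M$ satisfy (A).*

*(i) The exact merging coefficient $\alpha^*$ can be computed deterministically in $\tilde O(n+\lambda|C|)$ time.*

*(ii) For every fixed $\varepsilon>0$, if $\lambda\le(1-\varepsilon)c_1$, then Algorithm 1 computes $\alpha^*$ deterministically in $\tilde O(n+\lambda H)$ time.*

The proof is completed at the end of Section 2.4. It uses the fast Fourier transform and the following result.

**Chan's theorem** [8, Theorem 2.7 and Section 4]. *Given a multiset of $n$ positive integers and a bound $t$, all subset sums not exceeding $t$ can be listed deterministically in $\tilde O(n+t)$ time.*

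The next lemma lists two-dimensional subset sums in a thin strip, in time governed by the area of the strip.

**Lemma 2.6.** *Let $(y_j,a_j)$, $j\in J$, be integer pairs with $y_j\ne0$. Let $\eta=p/q$ be in lowest terms, let $u_j=a_j-\eta y_j$, and let $X,U$ be positive integers. In $\tilde O(|J|+(X+q)U)$ time, one can list pairs $(y(Y),a(Y))$ with $Y\subseteq J$ that include all those satisfying*
$$\sum_{j\in Y}|y_j|\le X\quad\text{and}\quad\sum_{j\in Y}|u_j|\le U.$$

*Proof.* Put $v_j=qu_j$ and $V=qU$. Split $J$ into eight groups according to the signs of $y_j$ and $v_j$, counting zero as positive, and according to whether $|v_j|X\le|y_j|V$. Within a group, $|v_j|\equiv p'|y_j|\pmod q$ for a fixed $p'\in\{p,-p\}$.

Suppose that $|v_j|X\le|y_j|V$ in the group. Choose an integer $B\in(V,V+q]$ with $B\equiv-p'\pmod q$, and encode item $j$ by the positive integer $(B|y_j|+|v_j|)/q$. A subset with $\sum|y_j|\le X$ has $\sum|v_j|\le V<B$. Hence the subsets with $\sum|y_j|\le X$ are exactly those whose codes sum to less than $B(X+1)/q$. Their two coordinate sums are recovered by division with remainder. Chan's theorem lists these sums.

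In the other groups, choose $B\in(X,X+q]$ with $Bp'\equiv-1\pmod q$. Use the codes $(B|v_j|+|y_j|)/q$ and the bound $B(V+1)/q$. The same argument applies with the coordinates exchanged. Both bounds are $O((X+q)U)$.

Every listed pair has $|y|\le X$ and $|v|\le V$. Choose $B\in(16V,16V+q]$ with $B\equiv p\pmod q$. The additive integer code $(By+v)/q$ is injective on pairs with $|v|\le8V$, and it is $O(XU)$ in absolute value on sums of the eight lists. Seven convolutions combine the lists. □

### 2.3. *Critical Sets of Low Level*

**Lemma 2.7.** *In $\tilde O(n+\lambda H)$ time, one can list weights of subsets of $M$ that include $a(S)$ whenever $|S|\ge2$ and $k\le K$.*

*Proof.* If $T_0<16\lambda$, then $c_1<17\lambda$ and $T_K=O(\lambda H)$, so Chan's theorem suffices. Assume that $T_0\ge16\lambda$, $|S|\ge2$ and $k\le K$.

Let $A,A'$ be disjoint nonempty sets whose union is a proper subset of $S$. If $f(A\cup A')<f(A)+f(A')$, then (3) gives $o(A\cup A')>T_0>\lambda$, contrary to Lemma 2.2. Thus $h(A)\le f(A)$ for every proper subset $A$ of $S$, and so $h(S)\le k+1$. Since $a_j<\beta h_j$ for each $j\in S$, also $h(S)>k$. Therefore $h(S)=k+1$.

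For nonempty $P\subseteq M$ with $h(P)\le K+1$, put $\omega(P)=a(P)-T_{h(P)-1}$. Call $P$ *light* if $\omega(P)\le0$. The set $S$ is light, and no single item is light. Let $P_0$ be a light set that minimizes $h(P_0)=k_0+1$. For any partition of $P_0$ into nonempty sets $A,B$, minimality and (3) give
$$\omega(A),\omega(B)\ge1,\qquad\omega(A)+\omega(B)\le\omega(P_0)+\lambda.$$
Consequently $\omega(A)\le\lambda$ and $\omega(P_0)\ge-\lambda$. Lemma 2.3 now gives $k_0\le k\le2k_0$.

*Finding $P_0$.* For each value $h$, retain only the $\lfloor(K+1)/h\rfloor$ lightest items with $h_j=h$. This leaves $\tilde O(K)$ items and preserves $k_0$.

Process these items in turn. For each $\omega\in\{1,\dots,\lambda\}$, store the least $h\le K+1$ found with that value of $\omega$. Extend the empty set and all previous entries by the current item, and record each light extension. Adding item $j$ maps $(h,\omega)$ to
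$$\big(h+h_j,\ \omega+a_j-(T_{h+h_j-1}-T_{h-1})\big).$$
By concavity, this map is nondecreasing in both coordinates. Hence, until a light set with $h=k_0+1$ is recorded, the table contains a pair componentwise at most that of the processed part of $P_0$, whenever that part is nonempty. Such a light set is therefore recorded by the time the last item of $P_0$ is processed. Call it $P_0$. The time is $\tilde O(n+\lambda K)$.

*Listing $a(S)$.* Set $\eta=a(P_0)/(k_0+1)$, $u_j=a_j-\eta h_j$ and $\psi(x)=T_{x-1}-\eta x$. The sequence $\psi$ is concave, with $\psi(0)=-\lambda$ and $0\le\psi(k_0+1)\le\lambda$. Since $k_0\le k\le2k_0$, it follows that $u(S)\le\psi(k+1)\le3\lambda$.

Optimality gives $a(S)\ge(k/k_0)a(P_0)\ge\eta(k+1)$, so $u(S)\ge0$. Thus $\psi\ge-\lambda$ on $[0,k+1]$. Every nonempty proper subset $A$ of $S$ has $h(A)\le f(A)$, and therefore $u(A)>\psi(h(A))\ge-\lambda$. Taking $A$ to be the items with $u_j<0$ shows that $\sum_{j\in S}|u_j|\le5\lambda$.

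Apply Lemma 2.6 with $y_j=h_j$, $X=2k_0+1$ and $U=5\lambda$. The denominator of $\eta$ is at most $K+1$, so the time is $\tilde O(n+\lambda H)$. If no light set was found, return the empty list. □

### 2.4. *Critical Sets of High Level*

At high levels, the critical set is close to a greedy solution of a knapsack problem with finitely many congruence constraints.

**Lemma 2.8.** *In $\tilde O(n+\lambda H)$ time, one can list weights of subsets of $M$ that include $a(S)$ whenever $k>K$.*

*Proof.* Assume that $k>K$. Then $k>32QW$ and $|S|\ge2$. Let $X$ be the power of two with $X\le k<2X$, so that $X>128\kappa W$. Put $\sigma=d_{X/4}$. Lemma 2.2 gives $T_0<d_k\le\sigma\le\kappa T_0$.

**Step 1: the first thresholds are almost linear.** Every merged weight is at most $T_H\le2\kappa HT_0$. Adding one item to a subset of $S$ therefore raises its level by at most $W$. Growing a subset item by item gives a partition $S=A\cup B$ with $X/4<f(A)\le X/4+W$. Then $f(B)-1\ge X/4$, and Lemma 2.2 gives
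$$\lambda\ge\Delta=\sum_{i=1}^{f(A)-1}(d_i-d_{i+f(B)-1})\ge\sum_{i=1}^{X/4}(d_i-\sigma).$$
It follows that
$$0\le d_i-\sigma\le\lambda/i,\qquad0\le T_i-T_0-\sigma i\le\lambda\qquad(1\le i\le X/4). \tag{4}$$

**Step 2: classes and blocks.** For $j\in M$, let $q_j$ be the least positive integer such that $|q_ja_j-p_j\sigma|\le T_0/8$ for some integer $p_j$. Dirichlet's approximation theorem gives $q_j\le Q$. Put $y_j=p_j/q_j$. Since $T_0<a_j\le2\kappa HT_0$, one has $0<y_j\le QH$.

*Class $q$* consists of the items with $q_j=q$. Any set $P$ of at most $q$ items from class $q$ satisfies
$$|a(P)-\sigma y(P)|\le T_0/8. \tag{5}$$
A *block* is a nonempty set of this kind for which $y(P)$ is an integer. By the pigeonhole principle on partial sums, any $q$ items of class $q$ contain a block.

Call a set *small* if it has at most $q$ items in each class $q$. A small set has at most $Q(Q+1)/2$ items and $y$-value at most $W$. Blocks and block-free sets are small. Every set is a disjoint union of blocks and a block-free remainder.

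The *type* of a set lists, for each class, the $y$-value modulo 1 of its items in that class. There are at most $Q!$ types, and adding or deleting a block preserves the type. Let $\tau$ be the type of $S$.

If $T_0<16\lambda$, put $M_0=M$. Otherwise let $M_0$ be class 1. In the latter case, each $j\in S$ has $o(\{j\})\le\lambda$ and $0<\sigma-T_0\le\lambda$, so (4) gives $|a_j-\sigma h_j|\le2\lambda\le T_0/8$. Thus $S\subseteq M_0$ in both cases.

**Step 3: levels of unions of blocks.** *If a proper subset $A$ of $S$ is a disjoint union of blocks, then $f(A)=y(A)$.*

For a block $B\subseteq S$, (4) and (5) give $f(B)\le y(B)$. Lemma 2.2 then gives $a(B)<T_k-T_{k-y(B)}$. The function $i\mapsto T_k-T_{k-i}$ is superadditive. Hence, if $y(A)\le k$, then $a(A)\le T_k-T_{k-y(A)}\le T_{y(A)}$. This proves $f(A)\le y(A)$, which is trivial when $y(A)>k$.

For the reverse inequality, let $B$ be a block disjoint from a set $E$, with $E\cup B\subsetneq S$. It suffices to show that $\delta=f(E\cup B)-f(E)$ is at least $y(B)$. Suppose that $\delta\le y(B)-1$.

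If $E=\emptyset$, then Lemma 2.2 gives $a(B)<T_k-T_{k-\delta}\le\delta\sigma$. Otherwise, put $E'=S\setminus(E\cup B)$. By Lemma 2.2, adding $B$ to $E'$ also raises the level by $\delta$, and $f(E)+f(E')=k+1-\delta$. By symmetry, assume that $f(E)\ge X/4$. The last assertion of Lemma 2.2 gives
$$a(B)<T_{f(E)+\delta}-T_0-T_{f(E)-1}\le(\delta+1)\sigma-T_0.$$
In both cases $a(B)<\sigma y(B)-T_0$, contradicting (5). This proves the claim.

Put $t=k-y(S)$. For a set $P$ of type $\tau$, define its *position* to be the integer $\ell(P)=y(P)+t$. A nonempty small set $P\subseteq S$ has $|a(P)-\sigma y(P)|\le\kappa\sigma$ by (5). Using (4) and $T_0+\lambda\le\kappa\sigma$ gives
$$y(P)-2\kappa\le f(P)\le\lceil y(P)\rceil+\kappa. \tag{6}$$
In particular, $S$ is not small.

Delete blocks from $S$ one at a time until the set first becomes small. This produces a *chain* of nonempty proper subsets of type $\tau$. The position falls from $k$ in steps of at most $W$. Every chain set $P$ has $f(P)=\ell(P)+1$, by the claim and Lemma 2.2. Hence
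$$0<a(P)-T_{\ell(P)}\le\lambda. \tag{7}$$
Applying (6) to the last chain set shows that $|t|\le Q$ and that its position $x_0$ lies in $[0,2W]$.

**Step 4: a convex envelope.** Let $L$ be the lower convex envelope of the points $(\ell(P),a(P))$, where $P$ ranges over all subsets of $M_0$ of type $\tau$. *Each edge of $L$ contains such points, including its endpoints, at positions spaced at most $W$ apart.*

To see this, let $P,P'$ give the endpoints of an edge of slope $\eta$. Both minimize $a-\eta y$ among sets of type $\tau$. If $P'\setminus P$ contains a block $B$, then $P\cup B$ and $P'\setminus B$ have type $\tau$. Hence $a(B)=\eta y(B)$, and $P\cup B$ also lies on the edge. Blocks of $P\setminus P'$ can likewise be deleted from $P$. Continue until both differences are block-free. The two positions then differ by at most $W$, as did the positions at each preceding step. This proves the claim.

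For integers $x\in[0,m]$ in the domain of $L$, put $\Phi(x)=T_x-L(x)$. This sequence is concave. The set $S$ gives $\Phi(k)\ge0$, and (7) gives $\Phi(x_0)\ge-\lambda$. Let $x_1\le k$ be the least integer with $\Phi(x_1)\ge0$.

**Step 5: $x_1>X/16$.** Suppose otherwise. Then $\Phi\ge0$ on $[X/16,k]$. Step 4 gives a set $P$ of type $\tau$ with position in $[X/16,X/16+W]$ and $a(P)\le T_{\ell(P)}$. The chain gives a set $P'$ with position in the same interval and $a(P')>T_{\ell(P')}$.

Decompose $P\setminus P'$ and $P'\setminus P$ into blocks and block-free remainders $R$ and $R'$. These remainders have the same type. Transform $P'$ into $P$ in three stages:

1. Add the blocks of $P\setminus P'$ one at a time.
2. Replace $R'$ by $R$, one class at a time.
3. Delete the blocks of $P'\setminus P$ one at a time.

Every intermediate set has type $\tau$, lies in $P\cup P'$, and contains $P$ or $P'\setminus R'$. Its position therefore lies in $[X/16-W,\,X/8+2W+Q]\subseteq[X/32,X/4]$.

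Each move changes $\ell$ by at most $W$. By (5), it changes $a-\sigma\ell$ by at most $T_0/4$. By (4), it changes $T_\ell-\sigma\ell$ by at most $32\lambda W/X\le T_0/4$. Thus the first set with $a\le T_\ell$ has $T_\ell-a<T_0/2$. Since $\ell\le k/4$, Lemma 2.3 gives $T_\ell-a\ge3T_0/4$, a contradiction.

**Step 6: locating $S$.** Let $\Gamma$ be the affine function that agrees with $L$ on $[x_1-1,x_1]$, and let $\eta$ be its slope. By Step 4, the denominator of $\eta$ is at most $W$.

Put $\gamma=32\lambda/X$. Since $\Phi(x_0)\ge-\lambda$, $\Phi(x_1-1)<0$ and $x_1-1-x_0\ge X/32$, concavity gives $\Phi(x_1)-\Phi(x_1-1)\le\gamma$. The concavity of $T$ now yields
$$T_x-\Gamma(x)\le\gamma(x-x_1+1)\qquad(x_1\le x\le m). \tag{8}$$

If $k>x_1+W$, take a set on the envelope with position $x\in[x_1,x_1+W]$. Since $\Gamma\le L$, it satisfies $0\le\Phi(x)\le2\gamma W$. Lemma 2.3 gives $k-x\le2\gamma Wk/T_0\le16QW$. In all cases, therefore,
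$$1\le k-x_1+1\le17QW. \tag{9}$$

Put $u_j=a_j-\eta y_j$ and $U=\lceil17QW\gamma\rceil$. By (8), (9) and $a(S)\le T_k$, the value $u(S)$ exceeds the minimum of $u$ over subsets of $M_0$ of type $\tau$ by at most $U$.

Let $G=\{j\in M_0:u_j<0\}$ and $Y=S\,\triangle\,G$. Decompose $S\setminus G$ and $G\setminus S$ into blocks and block-free remainders. Deleting the former blocks from $S$ and adding the latter preserves the type. It lowers $u$ by the sum of $|u_j|$ over all these blocks, so that sum is at most $U$. The two remainders together have at most $Q(Q-1)$ items.

Call an item *cheap* if $|u_j|\le U$ and *expensive* otherwise. Then $Y$ has at most $Q^2$ expensive items, and its cheap items satisfy
$$\sum|u_j|\le(Q^2+1)U. \tag{10}$$
If $T_0\ge16\lambda$, every item of $M_0$ is a block, so $Y$ has no expensive items.

Finally, let $P$ give the left endpoint of the edge of slope $\eta$. Since $P$ minimizes $u$, the set $G\setminus P$ is block-free. Hence $y(G)\le y(P)+W$. Because $\ell(P)\le k$,
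$$y(Y)\le y(S)+y(G)\le2(k+Q)+W\le5X. \tag{11}$$

**Step 7: listing $a(S)$.** Negate the pairs $(y_j,a_j)$ for $j\in G$, and multiply all $y_j$ by $Q!$. Apply Lemma 2.6 to the cheap items, with slope $\eta/Q!$ and the bounds from (10) and (11). Adding $a(G)$ to the results gives subset weights. They include the weight of the set obtained from $G$ by making the cheap changes in $Y$. The time is
$$\tilde O(n+XU)=\tilde O(n+\lambda H),$$
since $XU=O(\lambda H+X)$ and $X\le m<n$. If $T_0\ge16\lambda$, this list already contains $a(S)$.

If $T_0<16\lambda$, then $c_1=O(\lambda)$ and $Q^2T_H=O(\lambda H)$. Use Chan's theorem to list the subset sums up to $Q^2T_H$ of the expensive items in $G$, and separately of the expensive items outside $G$. By (9),
$$T_{x_1-1}<a(S)\le T_{x_1-1}+17QWc_1.$$
Retain only those weights from the cheap list that lie within $Q^2T_H$ of this interval. Two convolutions of length $O(\lambda H)$ subtract the first list of expensive sums and add the second. The result consists of subset weights and contains $a(S)$.

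**Step 8: finding the parameters.** Try every power of two $X$ with $16QW<X\le m$. For each, try every type $\tau$ and each of the at most $2Q+1$ shifts $t\in[-Q,Q]$ that make positions integral. This gives $O(\log n)$ trials.

For a given slope $\eta$, a dynamic program over the residues in each class minimizes $a-\eta y$ over type $\tau$ in $O(Qn)$ operations. The position of a minimizer is nondecreasing in $\eta$. Edge slopes have absolute value at most $a(M)$, and distinct slopes differ by at least $1/W^2$. Thus $O(\log(nb))$ minimizations find, by bisection, the endpoints of the domain of $L$ or the edge over any given unit interval. Binary search on the concave sequence $\Phi$ then finds $x_1$ and $\eta$ in $\tilde O(n)$ time.

Abandon a trial if $\sigma\le T_0$, or if $x_1$ or $\Gamma$ is undefined. Every other trial obeys the time bound of Step 7 and lists only weights of subsets of $M$. The correct trial lists $a(S)$. □

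*Proof of Theorem 2.5.* Every element of $Z$ is the weight of a subset of $M$. Step (A) and Lemmas 2.7 and 2.8 ensure that $a(S)\in Z$. By Lemma 2.1, Algorithm 1 returns $\alpha^*$ within the stated time, which proves (ii).

For (i), if $\lambda\le c_1/2$, apply (ii) with $\varepsilon=1/2$ and use $H\le m$. Otherwise $b<|C|c_1<2\lambda|C|$, and Chan's theorem lists all feasible subset weights. □

The comparison in Section 1 follows from $d_i\ge\lambda$. This gives $\lambda H\le\lambda m\le b$. In case (ii), it also gives
$$\lambda H\le(T_{H-1}-T_0)+\lambda\le a_{\max}-T_0+T_0/\varepsilon\le a_{\max}/\varepsilon.$$

**Remark.** Theorem 2.5 extends to $M\cap C=\{g\}$ for any $g\in C$, provided that $\alpha^*>0$, with $\lambda$ replaced by $\lambda'=\lambda+c_1-a_g$. Put $T_{-1}=-\lambda'$ and $T_0=a_g-\lambda$. Let $d_1\ge\dots\ge d_m$ be the weights in $C\setminus\{g\}$, and define $H$ from these thresholds. Then Lemma 2.1 holds, (2) holds with $\lambda'$, and $a_j>T_0$ on $M$. The proof of the theorem uses nothing else about the cover.

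## 3. Computational Complexity

This section shows that the dependence on $\lambda$ is essentially optimal. Subset Sum asks whether some subset of the positive integers $s_1,\dots,s_\nu\le t$ sums to $t$. It is NP-complete [15]. Under the Strong Exponential Time Hypothesis (SETH), it has no $t^{1-\delta}2^{o(\nu)}$ time algorithm for any $\delta>0$ [16].

**Theorem 3.1.** *Computing $\alpha^*$ is NP-hard even when (A) holds, $M\cap C=\emptyset$, $H=1$ and $c_1=3\lambda$. Under SETH, these instances cannot be solved in $\lambda^{1-\delta}n^{O(1)}$ time for any $\delta>0$.*

*Proof.* Assume $\nu\ge2$, and put $B=\nu t+1$, $\lambda=\nu B+t$ and $c=3\lambda$. Let $C$ consist of $\nu$ items of weight $c$, and let $b=\nu c-\lambda$. Let $M$ consist of $\nu$ items of weights $c-B-s_j$ and $\nu$ items of weight $c-B$. Then (A) holds and $H=1$.

A set of $i$ merged items, with $1\le i<\nu$, weighs more than $ic-\lambda=T_{i-1}$. Its level is at least $i$, so its ratio of weight to level is below $c$. Any $\nu+1$ merged items weigh more than $(\nu+1)(c-2B)>b$.

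The sets of exactly $\nu$ merged items have the weights $b+t-s$, where $s$ ranges over all subset sums of the $s_j$. When feasible, they have level $\nu-1$. Since $b/(\nu-1)>c$, one has $\alpha^*=(\nu-1)/b$ exactly when $t$ is a subset sum. Finally, $n=3\nu$ and $\lambda=O(\nu^2t)$. □

Some restriction on overlapping merges is also necessary.

**Theorem 3.2.** *Without (A), computing $\alpha^*$ is NP-hard even when $\lambda=1$, both for $|M\cap C|=1$ and for $|M\cap C|=2$.*

*Proof.* Let $b=3t$, let $C=\{1,2\}$ have weights $a_1=3t-1$ and $a_2=2$, and give the other items weights $3s_j$. Take $M=N\setminus\{1\}$ or $M=N$. No item fits together with item 1. In both cases, $1/\alpha^*$ is therefore the largest feasible weight of a subset of $M$. A feasible set containing a cover item has weight $2$ modulo $3$. Hence $\alpha^*=1/b$ exactly when $t$ is a subset sum. □

## 4. Conclusions and Future Research

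Under (A), an exact merged knapsack cover inequality can be computed in $\tilde O(n+\lambda|C|)$ time. The bound improves to $\tilde O(n+\lambda H)$ when $\lambda\le(1-\varepsilon)c_1$ for a fixed $\varepsilon>0$. In particular, exact merging under (A) takes polynomial time whenever the excess is polynomially bounded, however large the weights are.

Two questions remain. The first is whether $\tilde O(n+\lambda H)$ is attainable without the condition on $\lambda/c_1$. The constant in the present algorithm grows like $2^{O(\kappa\log\kappa)}$, with $\kappa=\lceil1/\varepsilon\rceil$. The second concerns practice, since no computational experiments are reported here. The dynamic program of Theorem 2.4 has small constants and is the natural candidate for such a study.
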